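# Incremental Extreme Learning Machines With Low-Discrepancy Weights: Counterexamples and Two Corrected Theorems

Claude

*Autonomous unpublished manuscript*

***Abstract*— A theorem of Cervellera and Macciò states that the incremental extreme learning machine, with a bounded superanalytic activation, converges to every continuous target whenever the discrepancy of the hidden weights tends to zero. This brief shows that the theorem is false as stated, so it has no proof at full strength. For the logistic activation, an explicit sequence with vanishing discrepancy makes the algorithm fail on every target not proportional to the first hidden unit. With scalar inputs, every (t, 2)-sequence also fails for some target and some discontinuous activation allowed by the theorem. Two corrected statements are then given short proofs. The first keeps the original hypotheses and damps the output weights. The second keeps the original output weights and proves convergence on average over the starting index, for every (t, n)-sequence and every allowed activation that is nonzero almost everywhere.**

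***Index Terms*— Discrepancy, extreme learning machines (ELMs), Kaczmarz algorithm, universal approximation.**

## I. Introduction

An extreme learning machine (ELM) is a one-hidden-layer network in which only the output weights are trained. In the incremental version of Huang, Chen, and Siew [2], random hidden units are added one at a time. Each receives the output weight that minimizes the current error, and that weight is never revised.

Cervellera and Macciò [1] proposed deterministic hidden weights in place of random ones. Their main result, [1, Th. 1], asserts that the incremental algorithm converges whenever the discrepancy of these weights tends to zero.

The aim of this brief was a simpler proof of that theorem at full strength. This aim cannot be met, because the theorem is false. What we prove instead is summarized as follows.

1) The statement fails for the logistic activation and a suitable sequence, in every input dimension (Theorem 1).
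2) Restricting it to (t, n)-sequences does not repair it. With scalar inputs, each such sequence fails for a specially constructed discontinuous activation (Theorem 2).
3) Under the original hypotheses, convergence holds if the output weights are damped by suitable factors independent of the target (Theorem 3).
4) With the original output weights, convergence holds on average over the starting index, for (t, n)-sequences and allowed activations that are nonzero almost everywhere (Theorem 4).

The incremental rule is an instance of the Kaczmarz algorithm, studied in infinite dimension by Kwapień and Mycielski [3]. The one-step lower bound in Theorem 1 and the energy identity in Lemma 2 come from that theory (see also [4]). The closest negative result for networks is due to Li and Wang (see [5, Th. 4]), who showed that the rule fails *if* the relative decreases of the error are summable. Theorem 1 shows that this does occur under the hypotheses of [1].

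Other known ideas are also employed. Theorem 2 combines the rotation of a vector by many small projections, as in Kopecká and Paszkiewicz [6], with the encoding of prescribed functions in an activation, as in Maiorov and Pinkus [7]. Theorem 3 adapts the classical diminishing-step analysis of least-mean-squares training (see [8]). The density statement in Lemma 1 and its proof by differentiation are essentially classical [9], [10]. No result of [1] or [2] is used in the proofs.

## II. Learning Framework

Let $X\subset\mathbb R^d$ be compact with positive Lebesgue measure. Norms and inner products of functions are those of $L^2(X)$. The hidden weights $w=(\alpha,\beta)$ range over $W=[-B,B]^n$, where $n=d+1$, and $\mu$ is the uniform probability measure on $W$. Write $\sigma_w(x)=\sigma(\alpha^{\mathsf T}x+\beta)$.

*Definition 1:* An activation $\sigma:\mathbb R\to\mathbb R$ is *admissible* if it is bounded, Borel measurable, and superanalytic at some $\xi\in[-B,B]$. The last condition means that $\sigma$ is analytic near $\xi$ and $\sigma^{(k)}(\xi)\ne0$ for all $k\ge1$.

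This is the setting of [1], where $B\ge\max\{|\xi|,1\}$. Both counterexamples below apply with $B=1$. The logistic function $1/(1+e^{-z})$ is admissible for every $B>0$: it is analytic and not a polynomial, so its derivatives have only countably many zeros altogether.

Given $\Psi=\{w_1,w_2,\dots\}$ in $W$, put $\sigma_j=\sigma_{w_j}$. The residuals of a target $f$ are $e_0=f$ and $e_N=f-\sum_{j\le N}c_j\sigma_j$. The incremental rule is

$$c_N=\frac{\langle e_{N-1},\sigma_N\rangle}{\|\sigma_N\|^2}.\tag{1}$$

The statement under examination is the following.

*Claim ([1, Th. 1]):* If $\sigma$ is admissible, $f$ is continuous, and the discrepancy $D_N(\Psi)$ tends to $0$, then rule (1) gives $\|e_N\|\to0$.

Denote by $a\otimes b$ the operator $h\mapsto\langle h,b\rangle a$. Put $u_w=\sigma_w/\|\sigma_w\|$ and $u_j=u_{w_j}$. If $\sigma_w=0$, set $u_w=0$, so that the unit is skipped; this never happens in the counterexamples. Then $P_j=I-u_j\otimes u_j$ is an orthogonal projection, and (1) reads

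$$e_N=P_N\cdots P_1f.$$

## III. Background on Discrepancy and Low-Discrepancy Sequences

The discrepancy of $\Psi$ is

$$D_N(\Psi)=\sup_E\left|\frac{\#\{j\le N:w_j\in E\}}{N}-\mu(E)\right|,$$

where $E$ ranges over the axis-parallel boxes in $W$. We use two standard facts from [11].

First, $D_N(\Psi)\to0$ if and only if $\Psi$ is uniformly distributed, that is, each box $E$ is visited with limiting frequency $\mu(E)$. In particular, this property passes to every tail of $\Psi$. Second, by Weyl's criterion, points $x_j\in\mathbb R^n$ are uniformly distributed modulo $1$ if and only if $\sum_{j\le N}\exp(2\pi\mathrm i\,k^{\mathsf T}x_j)=o(N)$ for every nonzero $k\in\mathbb Z^n$.

If $D_N(\Psi)\to0$, every bounded, almost everywhere continuous map $F$ from $W$ to a Banach space satisfies

$$\frac1N\sum_{j\le N}F(w_j)\longrightarrow\int_WF\,d\mu\quad\text{in norm}.\tag{2}$$

Indeed, (2) holds for maps that are constant on the cells of a grid. Replacing $F$ on each cell by one of its values there changes each side, in the limit, by at most the mean oscillation of $F$ over the cells. This quantity tends to zero with the mesh, by dominated convergence.

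*Definition 2:* The sequence $\Psi$ has *bounded gaps* if, for every nonempty open $U\subset W$, there is $M$ such that any $M$ consecutive terms include a point of $U$.

*Definition 3 (see [12]):* A sequence in $[0,1)^n$ is a *(t, n)-sequence in base $b$* if, for all integers $q>t$ and $k\ge0$, the block of terms with $kb^q<j\le(k+1)b^q$ has exactly $b^t$ points in each $b$-adic box $\prod_i[a_ib^{-r_i},(a_i+1)b^{-r_i})\subset[0,1)^n$ of volume $b^{t-q}$.

We always rescale such sequences to $W$. Taking $q=t+nr$ shows that each block is shared equally among the $b$-adic cubes of side $b^{-r}$. Hence a (t, n)-sequence has vanishing discrepancy and bounded gaps. Taking $k=0$ and $q$ large shows that no point occurs more than $b^t$ times.

## IV. Analysis of the Original Statement

The first counterexample rests on the fact that a uniformly distributed sequence can move very slowly.

*Theorem 1:* Let $\sigma$ be the logistic function, and let $d$, $X$, and $B>0$ be arbitrary. There are a sequence $\Psi$ with $D_N(\Psi)\to0$ and a constant $\kappa>0$ such that rule (1) gives

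$$\|e_N\|\ge\kappa\|e_1\|\qquad\text{for all }f\in L^2(X)\text{ and }N\ge1.$$

Thus, convergence fails for every target that is not a multiple of $\sigma_1$.

*Proof:* Take $\theta\in\mathbb R^n$ with components linearly independent over $\mathbb Q$. For nonzero $k\in\mathbb Z^n$ we have $c=k^{\mathsf T}\theta\ne0$, and

$$\sum_{j\le N}e^{2\pi\mathrm icj^{1/3}}=\int_1^{N^{1/3}}3s^2e^{2\pi\mathrm ics}\,ds+O(N^{1/3})=O(N^{2/3})$$

by integration by parts. So the points $j^{1/3}\theta$ are uniformly distributed modulo $1$.

Obtain $w_j$ by applying the triangle wave $s\mapsto B(4\operatorname{dist}(s,\mathbb Z)-1)$ to each component of $j^{1/3}\theta$. Modulo $1$, the preimage of a box $E$ is a finite union of boxes of total volume $\mu(E)$. Hence $D_N(\Psi)\to0$. Moreover, $|w_{j+1}-w_j|=O(j^{-2/3})$.

The logistic function is Lipschitz and has a positive lower bound on bounded sets, so $w\mapsto u_w$ is Lipschitz on $W$. Therefore the numbers

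$$\rho_j=\langle u_j,u_{j+1}\rangle=1-\tfrac12\|u_{j+1}-u_j\|^2$$

satisfy $1-\rho_j=O(j^{-4/3})$. They are positive because $\sigma>0$. It follows that $\kappa=\prod_j\rho_j>0$.

For $j\ge1$ we have $e_j\perp u_j$, and so

$$\langle e_j,u_{j+1}\rangle^2=\langle e_j,u_{j+1}-\rho_ju_j\rangle^2\le(1-\rho_j^2)\|e_j\|^2.$$

Hence $\|e_{j+1}\|^2=\|e_j\|^2-\langle e_j,u_{j+1}\rangle^2\ge\rho_j^2\|e_j\|^2$, and the assertion follows by induction. ■

This example also locates an error in [1]. The proof of [1, Lemma 2] finds a window length $M$ for each starting index and then uses a single $M$ for all of them. Every tail of our sequence has vanishing discrepancy, as that lemma requires. However, the sequence has arbitrarily long runs near any given point, so no single $M$ exists.

The next result shows that adding bounded gaps, or even the (t, n) property, does not rescue the Claim.

*Theorem 2:* Let $X=[0,1]$ and $W=[-1,1]^2$. Let $\Psi$ be dense in $W$, with no point repeated infinitely often; for instance, let it be any (t, 2)-sequence. There are an admissible activation without zeros and a continuous target for which rule (1) gives $\inf_N\|e_N\|>0$.

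*Proof:* We design $\sigma$ so that selected units slowly rotate the residual, while the other units leave it unchanged. Functions on $X$ are extended by zero to $\mathbb R$, and $A_w(x)=\alpha x+\beta$.

*Step 1: The selected units.* By the hypotheses on $\Psi$, we can successively choose terms $p_3,p_4,\dots$ such that

- $K_i=A_{p_i}(X)$ is a nondegenerate interval contained in $(-2^{-i},-2^{-i-1})$;
- all occurrences of $p_i$ precede the first occurrence of $p_{i+1}$.

Let $j_i$ be the index of the first occurrence of $p_i$, and put $j_2=0$ and $N_k=j_{2^{k+1}}$. Call $j$ *ordinary* if $w_j$ is none of the $p_i$. For ordinary $j$, the affine map $C_{ij}=A_{p_i}^{-1}\circ A_{w_j}$ is not the identity, so it has at most one fixed point. Let $s$ equal zero on $\bigcup_iK_i$ and the logistic function elsewhere.

*Step 2: Directions orthogonal to the ordinary units.* We construct orthonormal step functions $z_1,z_2,\dots$ on $X$ such that, for every ordinary $j<N_k$, the function $z_k$ is orthogonal to

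$$s\circ A_{w_j},\qquad \mathbf 1_X\circ C_{ij}\ \ (i\ge3),\qquad z_l\circ C_{ij}\ \ (l\ge1,\ 3\le i\le2^{l+1}).\tag{3}$$

Suppose that $z_1,\dots,z_{k-1}$ have been chosen. Take an interval $J\subset X$ such that, for all ordinary $j<N_k$,

- $J\cap C_{ij}(J)=\emptyset$ for $3\le i\le2^{k+1}$;
- every function $\mathbf 1_X\circ C_{ij}=\mathbf 1_{K_i}\circ A_{w_j}$ is constant on $J$.

To find $J$, note that $0$ and the endpoints of the $K_i$ form a closed countable set. Choose a point of $(0,1)$ that is not sent into this set by any nonconstant $A_{w_j}$ with $j<N_k$, and is not fixed by any of the finitely many maps in the first condition. A short interval around this point will do.

If $z_k$ is supported in $J$ and has mean zero, it is orthogonal to the second family in (3), and to the third family with $l=k$. The remaining requirements involving only $z_1,\dots,z_k$, including $z_k\perp z_l$ for $l<k$, are finitely many homogeneous linear equations in $z_k$. They have a mean-zero solution of norm one among the step functions on a sufficiently fine partition of $J$. This completes the induction.

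*Step 3: The activation.* For $k\ge1$ and $0\le r\le2^k$, put

$$y_{2^k+r}=\cos\frac{\pi r}{2^{k+1}}\;z_k+\sin\frac{\pi r}{2^{k+1}}\;z_{k+1}.$$

Then $y_2=z_1$ and

$$\kappa=\prod_{i\ge3}\langle y_{i-1},y_i\rangle=\prod_{k\ge1}\Big(\cos\frac{\pi}{2^{k+1}}\Big)^{2^k}>0.$$

Let $\varphi_i=y_{i-1}-\langle y_{i-1},y_i\rangle y_i$, which is a nonzero step function, and define

$$\sigma=s+\sum_{i\ge3}\varepsilon_i\,(\varphi_i+\eta_i\mathbf 1_X)\circ A_{p_i}^{-1}.$$

The terms have disjoint sets of nonzero values. Take $\eta_i>0$ so small that $\varphi_i+\eta_i$ has no zero on $X$, and $\varepsilon_i>0$ so small that $|\sigma|\le1$. Then $\sigma$ has no zeros. It is admissible, since it equals the logistic function on $(0,\infty)$. By (3) and dominated convergence,

$$\langle z_k,\sigma_j\rangle=0\qquad\text{for ordinary }j<N_k.\tag{4}$$

*Step 4: The residual.* If $w_j=p_i$, then $\sigma_j=\varepsilon_i(\varphi_i+\eta_i)$; in this case let $P_j'$ be the projection onto $\varphi_i^\perp$. For ordinary $j$, let $P_j'=P_j$. Each $p_i$ occurs finitely often, so the $\eta_i$ can be taken small enough that $\sum_j\|P_j-P_j'\|\le\kappa/3$.

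The projection $P'_{j_i}$ sends $y_{i-1}$ to $\langle y_{i-1},y_i\rangle y_i$. For $j_i<j<j_{i+1}$, the projection $P_j'$ fixes $y_i$. This follows from (4) if $j$ is ordinary, and from $y_i\perp\varphi_i$ if $w_j=p_i$. Hence $\|P_N'\cdots P_1'z_1\|\ge\kappa$ for all $N$.

All the factors are contractions, so telescoping gives $\|P_N\cdots P_1z_1\|\ge2\kappa/3$. Any continuous $f$ with $\|f-z_1\|\le\kappa/3$ therefore has $\|e_N\|\ge\kappa/3$ for all $N$. ■

## V. Analysis of the Universal Approximation Property

The positive results rely on two lemmas. The first contains the only use of superanalyticity.

*Lemma 1:* Let $\sigma$ be admissible.

a) The map $w\mapsto\sigma_w\in L^2(X)$ is continuous at every $w\in W$ with $\alpha\ne0$.

b) If $h\in L^2(X)$ and $\langle h,\sigma_w\rangle=0$ for almost every $w\in W$, then $h=0$.

*Proof:* a) Let $\Lambda$ be a compact interval containing all the values $\alpha^{\mathsf T}x+\beta$, and let $\tau$ be continuous on $\Lambda$. If $\max_i|\alpha_i|\ge a>0$, integrating first in a coordinate with $|\alpha_i|\ge a$ gives

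$$\|\sigma_w-\tau_w\|^2\le\frac Ca\int_\Lambda|\sigma-\tau|^2,$$

where $C$ depends only on $X$. The integral can be made arbitrarily small. So, on this set of weights, $w\mapsto\sigma_w$ is a uniform limit of continuous maps.

b) Since $X$ is bounded, $F(w)=\langle h,\sigma_w\rangle$ is analytic on a small ball around $(0,\xi)$ and can be differentiated there under the integral. This ball meets the interior of $W$, so $F$ vanishes on all of it. For every multi-index $\nu$,

$$0=\partial_\beta\partial_\alpha^\nu F(0,\xi)=\sigma^{(|\nu|+1)}(\xi)\int_Xh(x)x^\nu\,dx.$$

Thus $h$ is orthogonal to all polynomials, which are dense in $L^2(X)$. ■

The second lemma concerns arbitrary products of projections onto hyperplanes. It is needed only for Theorem 4.

*Lemma 2:* Fix $N$. Put $Q_m=P_N\cdots P_{m+1}$, with $Q_N=I$, and $v_m=Q_mu_m$. For every finite-dimensional subspace $V\subset L^2(X)$,

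$$\sum_{m=1}^N\|v_m\|^2\le\dim V+4\sum_{m=1}^N\operatorname{dist}(u_m,V)^2.$$

*Proof:* Fix $h$ and put $h_m=Q_m^*h$. Then $h_N=h$ and $h_{m-1}=P_mh_m=h_m-\langle h,v_m\rangle u_m$. By the Pythagorean theorem,

$$S:=\sum_m\langle h,v_m\rangle^2=\|h\|^2-\|h_0\|^2\le2\langle h,h-h_0\rangle=2\sum_m\langle h,v_m\rangle\langle h,u_m\rangle.$$

Hence $S\le\|h\|^2$ and, by the Cauchy–Schwarz inequality, $S\le4\sum_m\langle h,u_m\rangle^2$. Sum the first bound over an orthonormal basis of $V$ and the second over an orthonormal basis of $V^\perp$, and add the results. ■

We can now state the corrected theorems. The first adds no hypothesis to the Claim. Each unit is still used once and in the given order, and only the size of the steps changes.

*Theorem 3:* Let $\sigma$ be admissible and let $D_N(\Psi)\to0$. There are numbers $\gamma_N>0$ with $\gamma_N\|\sigma_N\|^2\le1$, depending only on $\sigma$, $X$, and $\Psi$, such that the rule

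$$c_N=\gamma_N\langle e_{N-1},\sigma_N\rangle$$

gives $\|e_N\|\to0$ for every $f\in L^2(X)$.

*Proof:* After rescaling $\sigma$, assume that $\|\sigma_w\|\le1$ on $W$. The operator

$$T=\int_W\sigma_w\otimes\sigma_w\,d\mu(w)$$

satisfies $0\le T\le I$. It is injective by Lemma 1b), because $\langle Th,h\rangle=\int\langle h,\sigma_w\rangle^2d\mu$.

By Lemma 1a) and (2), applied to the tails of $\Psi$, we can split the indices into consecutive finite blocks so that the average $T_k$ of $\sigma_j\otimes\sigma_j$ over the $k$th block satisfies $\|T_k-T\|\le1/k$. If this block has length $L_k$, set $\gamma_j=1/(kL_k)$ on it.

The $k$th block acts on the residual by the ordered product $R_k$ of the contractions $I-\gamma_j\sigma_j\otimes\sigma_j$. Expanding the product gives $I-T_k/k$, plus terms of total norm at most $e^{1/k}-1-1/k\le1/k^2$. Therefore

$$\|R_k-(I-T/k)\|\le2/k^2.$$

Let $h$ be the residual after block $m\ge1$, so that $\|h\|\le\|f\|$. Telescoping gives

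$$\|R_K\cdots R_{m+1}h\|\le\Big\|\prod_{k=m+1}^K(I-T/k)\,h\Big\|+\frac{2\|f\|}m.$$

For $0<\lambda\le1$, the product $\prod_{k=m+1}^K(1-\lambda/k)$ decreases to zero as $K\to\infty$. Since $T$ is injective, the spectral theorem shows that the first term on the right tends to zero. As $\|e_N\|$ is nonincreasing, we get $\lim_N\|e_N\|\le2\|f\|/m$ for every $m$. ■

Least-squares output weights give an error no larger than that of any other choice. So the standard batch ELM, with least squares in $L^2(X)$, does converge under the hypotheses of the Claim.

The second corrected theorem keeps rule (1). Denote by $e_{m,N}=P_N\cdots P_{m+1}f$ the residual obtained by running that rule on $w_{m+1},\dots,w_N$.

*Theorem 4:* Let $\sigma$ be admissible and nonzero almost everywhere. Let $\Psi$ have vanishing discrepancy and bounded gaps; for instance, let it be any (t, n)-sequence. Then, for every $f\in L^2(X)$,

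$$\lim_{N\to\infty}\frac1N\sum_{m=0}^{N-1}\|e_{m,N}\|=0.\tag{5}$$

*Proof:* If $\alpha\ne0$, then $\sigma_w\ne0$, so $w\mapsto u_w$ is continuous there by Lemma 1a). Use the notation of Lemma 2, in which $Q_m$ and $v_m$ depend on $N$. That lemma and (2) give

$$\limsup_{N\to\infty}\frac1N\sum_{m=1}^N\|v_m\|^2\le4\int_W\operatorname{dist}(u_w,V)^2\,d\mu(w).$$

Let $V$ increase through finite-dimensional subspaces with dense union. The right side tends to zero by dominated convergence. By the Cauchy–Schwarz inequality, $\delta_N=N^{-1}\sum_m\|v_m\|\to0$.

The targets satisfying (5) form a closed subspace, because $e_{m,N}=Q_mf$ and $\|Q_m\|\le1$. By Lemma 1b), it suffices to treat $f=u_w$ with $\alpha\ne0$.

Fix $\varepsilon>0$. By continuity and bounded gaps, there is $M$ such that each interval $(m,m+M]$ contains an index $j$ with $\|u_j-f\|<\varepsilon$. Suppose that $m\le N-M$. Since $Q_{i-1}=Q_i-v_i\otimes u_i$ and $Q_{j-1}u_j=0$, we have

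$$Q_mu_j=-\sum_{i=m+1}^{j-1}\langle u_j,u_i\rangle v_i,\qquad\text{hence}\qquad\|Q_mf\|\le\varepsilon+\sum_{i=m+1}^{m+M}\|v_i\|.$$

For the remaining values of $m$, use $\|Q_mf\|\le1$. The average in (5) is then at most $\varepsilon+M\delta_N+M/N$. Let $N\to\infty$ and then $\varepsilon\to0$. ■

Theorem 4 covers the logistic function, the hyperbolic tangent, the sine, and the cosine. Since $\|e_{m,N}\|$ is nonincreasing in $N$, it implies that, for each target and each $\varepsilon>0$, the starting indices whose limiting error exceeds $\varepsilon$ have density zero. The averaging cannot be dropped under these hypotheses, because the activation of Theorem 2 has no zeros.

One narrower question is not settled here: whether rule (1) converges from a prescribed starting index when $\Psi$ is a (t, n)-sequence and the admissible activation is analytic on the whole real line.
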